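# Online Feature Selection with Free Access to Features: A Time–Memory Lower Bound and Its Sharp Sample Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies feature selection when $p$ features lie in an external pool, are loaded one at a time, and only a small memory survives between loads. Substitution algorithms for this setting have been observed to stop improving after a few scans. A selector may, however, choose its next feature from what it has already seen. Known memory lower bounds for statistical problems prescribe the order of the data and do not cover this freedom.

We prove a lower bound that allows arbitrary data-dependent access and unlimited computation. The setting is linear regression with independent Gaussian features, $s\ge2$ unit coefficients and Gaussian noise of variance $\sigma^2$. Suppose that $s$ and the memory are $p^{o(1)}$ and that $s/\sigma^2$ is bounded. Let $n^*=2\log p/\log(1+1/(s+\sigma^2-1))$, which is about $2(s+\sigma^2)\log p$. With $(1+\delta)n^*$ samples, one scan of marginal screening recovers the support. We show that with $(1-\delta)n^*$ samples, finding even one relevant feature with constant probability takes $\Omega(p\log p/\log(s\log p))$ loads. So does detecting that the labels depend on the features. Hence $n^*$ is the exact threshold for selectors with $O(p)$ loads. The general theorem also covers polynomial memory, with a lower threshold, and constant noise variance, with a smaller bound on the loads.

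**Keywords**

Feature Selection; Limited Memory; Time–Space Tradeoffs; Branching Programs

## 1. INTRODUCTION

Online feature selection is meant for data whose features cannot all be held at once. Yang, Fujimaki, Kusumura and Liu [25] approach it through the problem

$$\min_{\mathbf w}\ \|X\mathbf w-\mathbf y\|^2\qquad\text{s.t.}\quad\|\mathbf w\|_0\le s,\tag{1}$$

and its analogues for other losses. Their online substitution (OS) algorithm holds $s$ features, takes another from a pool, and evicts the weakest. Their Asy-OS algorithm lets several workers do this without synchronization. They ask how many scans are sufficient, and find in experiments that little is gained after two or three.

The underlying question is how good a selection can be when the memory is small and the number of loads is proportional to $p$. For Gaussian features and $s=p^{o(1)}$ unit coefficients there are two benchmarks.

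- *Marginal screening* tests each feature against $\mathbf y$ separately. It uses one scan and about $2(s+\sigma^2)\log p$ samples.
- *Exhaustive search* needs only about $2s\log p/\log(1+s/\sigma^2)$ samples [18, 22]. It can be run in small memory, but then it makes about $p^s$ loads.

The gap between them grows without bound with the signal-to-noise ratio. One might hope to close part of it by spending a linear number of loads carefully.

What makes this hard to rule out is that the order of the loads is not prescribed. A remote store answers any query, and asynchronous workers interleave in many ways. Such freedom can be worth a polynomial factor. With polylogarithmic memory and a random hash function, a duplicate among $p$ items can be found with $\tilde O(p^{3/2})$ data-dependent reads [3], whereas repeated scans need $\tilde\Omega(p^2)$ reads. A lower bound for streams therefore does not answer the question.

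The results of this paper, all for the Gaussian model above, are the following.

- We prove a time–memory lower bound for every selector, whatever its order of access and its computation (Theorem 1). It uses no complexity assumption. To our knowledge it is the first bound of this kind for sparse regression.
- The bound is sharp in the number of samples, including the constant. For $p^{o(1)}$ sparsity and memory and a bounded signal-to-noise ratio, no selector with $O(p)$ loads has a lower threshold than one scan of screening (Corollary 3).
- The bound holds on almost all inputs. The output is likely to contain no relevant feature at all, and the selector cannot tell the labels from independent noise.

**Notations and Definitions**

- $X=[\mathbf x_1,\dots,\mathbf x_p]\in\mathbb R^{n\times p}$ is the data matrix, and $\mathbf y\in\mathbb R^n$ is the label vector.
- $S$ is the set of relevant features, $s=|S|$, and $\hat S$ is the output.
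- $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown.
- $V=s+\sigma^2$ is the variance of a label.
- $I(v)=\frac12\log\frac v{v-1}$. The number $I=I(V)$ is the mutual information, per sample, between a relevant feature and the label.
- $n^*=(\log p)/I$ and $\Gamma=\log(e+s/\sigma^2)$.
- $\gamma$ is the standard Gaussian measure on $\mathbb R^n$.

## 2. RELATED WORK

Three lines of work are relevant: sample thresholds for batch selection, selection and estimation from streams, and lower bounds for branching programs.

### 2.1 Batch Feature Selection

The level $2s\log p$ is the threshold of the LASSO [24]. For $s=p^{o(1)}$ and small noise it is also the threshold of correlation screening [13]. The lower, information-theoretic level is established for fixed $s$ in [18], and for approximate recovery at large signal-to-noise ratio in [22].

The range between the two levels is believed to be computationally hard. The evidence includes the overlap gap property [14] and lower bounds for low-degree polynomials [2], which concern particular families of algorithms. For worst-case designs there are hardness results under complexity assumptions, such as [19]. Our theorem instead restricts only the memory and the number of loads.

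### 2.2 Streaming Feature Selection

Grafting [20] and OS [25] are optimization based selectors for streams of features. Elenberg et al. [12] prove a one-pass impossibility result for weakly submodular selection. They point out that it leaves open non-streaming algorithms with small writable memory.

Memory lower bounds are known for sparse regression from fresh samples [23] and for learning parities [21]. They are also known for multi-pass estimation and detection of correlations and planted structures [8, 10, 11, 15]. These results allow many more reads than ours does, but in none of them can the algorithm choose what to read next.

### 2.3 Time–Space Tradeoffs

A small-memory algorithm with free access to its input is a branching program. Superlinear lower bounds for decision problems were proved by Beame, Jayram and Saks [4], Ajtai [1], and Beame, Saks, Sun and Vee [5], building on [7]. For $p$ variables, the bounds in [5] have order $p\sqrt{\log p/\log\log p}$ for element distinctness and $p\log p$ for certain other problems over large domains. The largest bound we know for any explicit decision problem has order $p\log^2p$ [6].

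We take our framework from these papers: cut the computation into windows, fix the states between windows, classify variables by the windows that read them, and obtain product sets of inputs. Those arguments may work with an exceptional set of rarely read variables. We must handle a uniformly random support, preserve probabilities up to a factor close to one, and keep the exact constant in the sample size.

Two other ingredients have precedents. Rejection sampling is common in reductions between planted problems [9], and hypercontractivity is a standard tool for one-way communication [16].

## 3. ALGORITHM

This section defines the class of algorithms and the member of it that attains the threshold.

### 3.1 Limited-Memory Selectors

A *selector with $T$ loads and $M$ bits* is any procedure of the form of Algorithm 1. All functions in it are arbitrary measurable functions. The labels and a random string $\omega$, independent of the data, can be read at no cost. A load returns a whole column with infinite precision.

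> **Algorithm 1: A general selector.**
>
> **Data:** Labels $\mathbf y$ and random string $\omega$.
>
> 1. Set the state $z\in\{0,1\}^M$ to zero.
> 2. For $t=1,\dots,T$: compute an index $j$ from $(t,z,\mathbf y,\omega)$, load $\mathbf x_j$, and replace $z$ by a function of $(t,z,\mathbf x_j,\mathbf y,\omega)$.
> 3. Output a list $\hat S$ of at most $M$ indices, computed from $(z,\mathbf y,\omega)$.

OS with $b$-bit numbers is a selector with $M=O(nsb+s\log p)$. This holds for any rule that draws from the pool using the stored state and independent randomness.

### 3.2 Asynchronous Selectors

A parallel system is also a selector. Its state consists of the memories of all machines, the messages in transit and the state of the scheduler. Its loads are listed in the order in which they occur. The schedule may depend on this state and on independent randomness, and no bound on staleness or communication is needed. Thus Asy-OS is covered, with $T$ equal to the total number of loads by all workers.

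### 3.3 One-Scan Screening

Let $\ell$ be the density of $N(\mathbf y/V,(1-1/V)\mathrm{Id})$ with respect to $\gamma$. In the model of Section 4, it is the likelihood ratio for a single feature being relevant.

> **Algorithm 2: Screening with margin $\delta$.**
>
> 1. Use the fewest samples $n$ for which $nI\ge\log(p/M)+\delta\log p$.
> 2. For $j=1,\dots,p$: load $\mathbf x_j$, and store $j$ if $\ell(\mathbf x_j)\ge p^{1+\delta/2}/M$ and the memory is not full.
> 3. Output the stored indices.

## 4. THEORETICAL ANALYSIS

We state the lower bound first, then show that its threshold is attained. The proofs are in Appendix A.

**Assumption 1. (Gaussian model.)** *The entries of $X$ are independent $N(0,1)$. The set $S$ is a uniformly random $s$-subset of $[p]$, independent of $X$, with $s\ge2$. The labels are $\mathbf y=\sum_{j\in S}\mathbf x_j+\mathbf e$, where $\mathbf e\sim N(0,\sigma^2\mathrm{Id})$ is independent noise.*

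Write $\mathbb P$ for this law. Write $\mathbb Q$ for the law under which $\mathbf y\sim N(0,V\,\mathrm{Id})$ is independent of $X$.

### 4.1 Lower Bound for All Selectors

**Theorem 1.** *For all $\delta,\epsilon\in(0,1)$ and $\sigma_0>0$ there are $c>0$ and $p_0$ with the following property. Let Assumption 1 hold with $p\ge p_0$ and $\sigma\ge\sigma_0$. Let $M,R\ge1$ be integers such that*

$$nI\le\log\frac pM-\delta\log p,\qquad R\le\frac{c\log p}{\Gamma^3\log(s\log p)}.\tag{2}$$

*Then every selector with $Rp$ loads and $M$ bits satisfies*

$$\mathbb P(\hat S\cap S\ne\emptyset)\le\epsilon .$$

*Moreover, $|\mathbb P(\mathcal E)-\mathbb Q(\mathcal E)|\le\epsilon$ for every event $\mathcal E$ determined by $\mathbf y$, $\omega$ and the final state.*

If $s/\sigma^2$ is bounded, then so is $\Gamma$. For polylogarithmic $s$ the theorem then shows that $\Omega(p\log p/\log\log p)$ loads are necessary. For any fixed $R$ it applies up to $s=p^\alpha$, where $\alpha>0$ is of order $1/R$. If instead $\sigma$ is constant and $s$ is polylogarithmic, it gives $\Omega(p\log p/(\log\log p)^4)$ loads.

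The theorem also applies to class labels $\operatorname{sign}(\mathbf y)$, because a selector can compute them from $\mathbf y$. We do not claim that the constant is sharp in that case.

### 4.2 The Sample Threshold

The next statement is the usual analysis of screening, in the spirit of [13]. We include it to show that the first condition in (2) cannot be improved.

**Theorem 2.** *Fix $\delta\in(0,1)$ and let Assumption 1 hold with $s\le p^{\delta^2/800}$. Suppose that $3s\log_2p\le M\le p$ and $nI\ge\log(p/M)+\delta\log p$. With probability $1-o(1)$ as $p\to\infty$, Algorithm 2 outputs all of $S$ and at most $Mp^{-\delta/4}$ other indices.*

**Corollary 3.** *Let Assumption 1 hold with $\sigma$ bounded away from zero. Suppose that $3s\log_2p\le M=p^{o(1)}$ and that the integer $R\ge1$ satisfies $R\,\Gamma^3\log(s\log p)=o(\log p)$. Fix $\delta\in(0,1)$.*

- *If $n\ge(1+\delta)n^*$, one scan with $M$ bits recovers $S$ exactly with probability $1-o(1)$.*
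- *If $n\le(1-\delta)n^*$, every selector with $Rp$ loads and $M$ bits outputs a list disjoint from $S$ with probability $1-o(1)$.*

This follows from the two theorems, since $\log M=o(\log p)$ and $\log s=o(\log p)$.

### 4.3 Outline of the Lower Bound

We run the selector under $\mathbb Q$ and show that almost all of its behavior also occurs under $\mathbb P$.

Below the threshold, rejection sampling finds many irrelevant columns with almost the law of a relevant one. We call them decoys. The selector cannot favor them: the columns that a set of windows has not read are still independent, and inclusion–exclusion extends the resulting estimates to the columns read by exactly a given set of windows (Lemma 7).

We then hide each candidate for a relevant feature among many decoys that are read in the same windows. For most choices of candidates, these groups use disjoint windows (Lemma 8). Recording the groups makes them conditionally independent (Lemma 9). Candidates that are read too often cannot be hidden. We condition on them and subtract them from the labels.

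Because access is adaptive, the record reveals several bits per hidden column. That is enough for a Bloom filter, so it could exclude an exact relation between columns. Lemmas 4 and 5 show that it cannot exclude a noisy linear relation.

## 5. CONCLUSIONS

In Gaussian regression with equal coefficients, bounded signal-to-noise ratio, and $p^{o(1)}$ sparsity and memory, a linear number of loads gives the same sample threshold as one scan of screening. Revisiting features, choosing them adaptively and running workers asynchronously do not lower it.

The result is asymptotic, and its constants are not meant for practical sizes. It exceeds $p$ by less than a logarithmic factor, and we expect the true cost to be much larger. Noiseless labels remain open, as does sparsity $p^\alpha$ with fixed $\alpha$ and $R\to\infty$.

## 6. REFERENCES

[1] M. Ajtai. Determinism versus nondeterminism for linear time RAMs with memory restrictions. *JCSS*, 65(1), 2002.

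[2] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. In *NeurIPS*, 2022.

[3] P. Beame, R. Clifford, and W. Machmouchi. Element distinctness, frequency moments, and sliding windows. In *FOCS*, 2013.

[4] P. Beame, T. S. Jayram, and M. Saks. Time–space tradeoffs for branching programs. *JCSS*, 63(4), 2001.

[5] P. Beame, M. Saks, X. Sun, and E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. *Journal of the ACM*, 50(2), 2003.

[6] P. Beame and E. Vee. Time-space tradeoffs, multiparty communication complexity, and nearest-neighbor problems. In *STOC*, 2002.

[7] A. Borodin, A. Razborov, and R. Smolensky. On lower bounds for read-$k$-times branching programs. *Computational Complexity*, 3, 1993.

[8] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024.

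[9] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

[10] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT*, 2018.

[11] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.

[12] E. R. Elenberg, A. G. Dimakis, M. Feldman, and A. Karbasi. Streaming weak submodularity: Interpreting neural networks on the fly. In *NIPS*, 2017.

[13] A. K. Fletcher, S. Rangan, and V. K. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Transactions on Information Theory*, 55(12), 2009.

[14] D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *The Annals of Statistics*, 50(2), 2022.

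[15] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[16] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] Y. Jin, Y.-H. Kim, and B. D. Rao. Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Transactions on Information Theory*, 57(12), 2011.

[19] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[20] S. Perkins and J. Theiler. Online feature selection using grafting. In *ICML*, 2003.

[21] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.

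[22] G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019.

[23] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. In *COLT*, 2015.

[24] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5), 2009.

[25] H. Yang, R. Fujimaki, Y. Kusumura, and J. Liu. Online feature selection: A limited-memory substitution algorithm and its asynchronous parallel variation. In *KDD*, 2016.

## APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 1

We may assume $\epsilon\le1/20$. We prove that, for every event $\mathcal E$ as in the theorem,

$$\mathbb P(\mathcal E\text{ and }\hat S\cap S=\emptyset)\ge\mathbb Q(\mathcal E)-18\epsilon.\tag{3}$$

After rescaling $\epsilon$, both claims follow by applying (3) to the sure event, to $\mathcal E$ and to its complement.

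**Parameters.** Put $L=\log p$. Add $\lceil\delta L/(3I)\rceil$ samples that the selector ignores, and rename $\delta/3$ as $\delta$. Since $1/(2V)\le I\le1/V$, we may then assume

$$nI\le\log(p/M)-\delta L,\qquad\delta VL\le n\le2VL.\tag{4}$$

Define

$$\theta=(\delta/256)^2,\qquad a=\delta^2/600,\qquad\eta=p^{-a/3},\qquad B=e^{nI}p^{\delta/2},\qquad\pi=\frac1{sB},$$

$$K=\lceil Mp^{\delta/4}\rceil,\qquad r=\Big\lceil\frac R{\theta\epsilon}\Big\rceil,\qquad N=\Big\lceil\frac{s^2rR}\epsilon\Big\rceil,\qquad\Delta=p^{\zeta/\Gamma^3}.$$

The constant $\zeta\in(0,a/100]$ depends only on $\delta,\epsilon,\sigma_0$ and is fixed in Lemma 5. We take $c=\zeta\theta\epsilon/6$. All estimates below are for large $p$, uniformly in the other parameters.

We have $N+1\le(sL)^3$ and $r\le2R/(\theta\epsilon)$. So (2) and (4) give

$$sL\le\Delta,\qquad2^r\le(N+1)^r\le\Delta\le p^\zeta,\qquad p\pi\ge Mp^{\delta/2}/\Delta.\tag{5}$$

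In particular $\Delta\to\infty$ and $s\sqrt\eta\to0$.

**Two Gaussian lemmas.** Let $h_\alpha$ be the orthonormal Hermite polynomials for $\gamma$. Let $T_\lambda$ be the Gaussian noise operator, so that $T_\lambda h_\alpha=\lambda^{|\alpha|}h_\alpha$. Norms of functions are taken with respect to $\gamma$. We use two standard facts [17]. Hypercontractivity states that $\|T_\lambda f\|_{1+\lambda^{-2}}\le\|f\|_2$ for $0<\lambda\le1$. Mehler's formula gives, for $0\le\lambda<1$,

$$\sum_\alpha\lambda^{|\alpha|}h_\alpha(\xi)^2=(1-\lambda^2)^{-n/2}\exp\Big(\frac{\lambda\|\xi\|^2}{1+\lambda}\Big).$$

Set

$$\rho^2=\frac1{1+\sigma^2/2},\qquad\rho_0^2=\frac1{1+\sigma_0^2/2},\qquad\beta=\frac{\delta e^{-\Gamma}}{400},\qquad d=\Big\lfloor\frac{\delta L}{32\log(1/\beta)}\Big\rfloor.$$

Since $\Gamma^3\le L$, we have $d\ge c_1L/\Gamma$ for some $c_1=c_1(\delta)>0$. Define the vector

$$\Phi(\xi)=\big(\rho^{|\alpha|}h_\alpha(\xi)\big)_{1\le|\alpha|\le d}.$$

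By (4), $\rho^2n\le4e^\Gamma L$. Mehler's formula with $\lambda=\beta\rho^2$ therefore gives

$$\|\Phi(\xi)\|^2\le\beta^{-d}e^{3\beta\rho^2n}\le p^{\delta/16}\qquad\text{if }\|\xi\|^2\le2n.\tag{6}$$

A *test polynomial* is a function $\phi=\langle\mathbf c,\Phi\rangle$ with $\|\mathbf c\|\le1$. It has Gaussian mean zero, and $\|\phi\|_2\le\rho$. Call a probability measure $\nu$ *balanced* if every test polynomial satisfies

$$\Big|\int\phi\,d\nu\Big|\le\eta,\qquad\int\phi^2d\nu\le\rho^2+\eta.$$

Mixtures of balanced measures are balanced. For a probability density $f$ with respect to $\gamma$, write $\operatorname{Ent}f=\int f\log f\,d\gamma$.

**Lemma 4.** *Let $f$ be the density of a balanced measure, and let $0<\lambda\le\rho$. Then*

$$\|T_\lambda f-1\|_1\le\lambda^2(2w+\sqrt w)+2\sqrt\eta+\rho_0^{d/2},\qquad w=\frac{2(\operatorname{Ent}f+1)}{d\,\rho_0^2\log(1/\rho_0)}.$$

*Proof.* Let $\nu=f\gamma$, $\psi=\operatorname{sign}(T_\lambda f-1)$ and $u=T_\lambda\psi-\int\psi\,d\gamma$. Then $|u|\le2$ and $\|T_\lambda f-1\|_1=\int u\,d\nu$.

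Write $u=\phi+\chi$, where $\phi$ contains the Hermite degrees $1,\dots,d$. The function $\phi$ is $\lambda/\rho$ times a test polynomial. Hence $|\int\phi\,d\nu|\le\eta$ and $\int\phi^2d\nu\le\lambda^2+\eta$.

The rest is $\chi=T_{\lambda/\rho_0}T_{\rho_0}\psi_{>d}$, where $\psi_{>d}$ is the part of $\psi$ of degree above $d$. Hypercontractivity gives $\|\chi\|_q\le\rho_0^d$ for $q=1+\rho_0^2/\lambda^2$. Thus $E=\{|\chi|>\rho_0^{d/2}\}$ has $\gamma(E)\le\rho_0^{qd/2}$. The inequality $\nu(E)\log(1/\gamma(E))\le\operatorname{Ent}f+\log2$ yields $\nu(E)\le\lambda^2w$. Finally,

$$\begin{aligned}\int u\,d\nu&=\int\phi\,d\nu-\int_E\phi\,d\nu+\int_{E^c}\chi\,d\nu+\int_Eu\,d\nu\\&\le\eta+\sqrt{\nu(E)(\lambda^2+\eta)}+\rho_0^{d/2}+2\nu(E).\end{aligned}$$

The square root is at most $\lambda^2\sqrt w+\sqrt\eta$. ∎

Let $g_k$ be the density, with respect to $\gamma^{\otimes k}$, of $k$ jointly Gaussian standard vectors $\xi_1,\dots,\xi_k$ with $\operatorname{Cov}(\xi_i,\xi_l)=-\mathrm{Id}/(k+\sigma^2-1)$ for $i\ne l$.

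**Lemma 5.** *If $\zeta$ is small enough, the following holds. Let $s/2\le k\le s$, and let $f_1,\dots,f_k$ be densities of balanced measures with $\sum_i\operatorname{Ent}f_i\le13s\log\Delta$. Then*

$$\int g_k(\xi_1,\dots,\xi_k)\prod_if_i(\xi_i)\,d\gamma^{\otimes k}\ge1-\epsilon.$$

*Proof.* Put $v=k+\sigma^2$ and $t_i=\sigma^2/2+i$. Let $\mathbf b_i$ be the value at time $t_i$ of an $n$-dimensional Brownian bridge on $[0,v]$. The vectors $\xi_i=(\mathbf b_i-\mathbf b_{i-1})/\sqrt{1-1/v}$ have joint density $g_k$. In each coordinate, the squared correlations of $\xi_i$ with $\mathbf b_i$ and with $\mathbf b_{i-1}$ are

$$\frac{v-t_i}{t_i(v-1)}\qquad\text{and}\qquad\frac{t_{i-1}}{(v-t_{i-1})(v-1)}.$$

Both are at most $\lambda_i^2:=1/(\sigma^2/2+\min(i,k+1-i))$. Note that $\lambda_i\le\rho$ and

$$\sum_i\lambda_i^2\le2\log(1+2s/\sigma^2)\le4\Gamma.$$

Let $e_i=\|T_{\lambda_i}f_i-1\|_1$. Noise operators contract $L^1$. So both $\mathbb E[f_i(\xi_i)\mid\mathbf b_i]$ and $\mathbb E[f_i(\xi_i)\mid\mathbf b_{i-1}]$ have mean one and are within $e_i$ of one in $L^1$.

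Define $q_0=1$ and $q_i=\mathbb E[\prod_{l\le i}f_l(\xi_l)\mid\mathbf b_i]$. The bridge is Markov, so $q_i=\mathbb E[q_{i-1}f_i(\xi_i)\mid\mathbf b_i]$. Therefore

$$(1-q_i)_+\le\big(1-\mathbb E[f_i(\xi_i)\mid\mathbf b_i]\big)_++\mathbb E\big[(1-q_{i-1})_+f_i(\xi_i)\mid\mathbf b_i\big].$$

The first term has mean at most $e_i/2$. To bound the mean of the second, condition on $\mathbf b_{i-1}$ and use $0\le(1-q_{i-1})_+\le1$. This gives at most $\mathbb E(1-q_{i-1})_++e_i/2$. By induction, the integral in the lemma satisfies

$$\mathbb Eq_k\ge1-\sum_ie_i.$$

Since $g_k$ is symmetric, this holds for every ordering of the $f_i$. Average over the orderings, and apply Lemma 4 and concavity. The loss is at most

$$4\Gamma(2\bar w+\sqrt{\bar w})+s\big(2\sqrt\eta+\rho_0^{d/2}\big),\qquad\bar w=\frac{54\log\Delta}{d\,\rho_0^2\log(1/\rho_0)}.$$

With constants depending only on $\delta$ and $\sigma_0$, we have $\bar w=O(\zeta/\Gamma^2)$. So the first term is $O(\sqrt\zeta)$. Choose $\zeta$ to make it at most $\epsilon/2$ and to satisfy $4\zeta\le c_1\log(1/\rho_0)$. Then $s\rho_0^{d/2}\le1/\Delta$, and the second term tends to zero. ∎

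**Decoys.** Under both laws, $\mathbf y\sim N(0,V\,\mathrm{Id})$, and $\|\mathbf y\|\le(1+\delta/128)\sqrt{nV}$ with probability $1-o(1)$. Fix such a $\mathbf y$, and fix $\omega$. From now on, expectations refer to a matrix $X$ with independent standard Gaussian columns.

For a set $A\subset[p]$ with $|A|\le\theta s$, put

$$\mathbf m=\mathbf y-\sum_{j\in A}\mathbf x_j,\qquad v=V-|A|,\qquad\mu_A=N\big(\mathbf m/v,(1-1/v)\mathrm{Id}\big).$$

Under $\mathbb P$, this is the law of a further relevant column, given $\mathbf y$ and given that the columns in $A$ are relevant and have these values. Let $\ell_A=d\mu_A/d\gamma$, and standardize by $\xi_A(\mathbf x)=(\mathbf x-\mathbf m/v)/\sqrt{1-1/v}$. With $\xi=\xi_A(\mathbf x)$,

$$\log\ell_A(\mathbf x)=nI(v)+\frac{\|\mathbf m\|^2-nv}{2v^2}+\frac{n-\|\xi\|^2}{2v}+\frac{\sqrt{1-1/v}}v\langle\mathbf m,\xi\rangle.\tag{7}$$

Call $A$ *admissible* if $\|\mathbf m\|^2\le(1+\delta/16)nV$. Define

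$$G_A=\{\mathbf x:\ \ell_A(\mathbf x)\le B,\ \|\xi_A(\mathbf x)\|^2\le2n\}.$$

**Lemma 6.** *With probability $1-o(1)$, every $A$ with $|A|\le\theta s$ is admissible. Every admissible $A$ has $\mu_A(G_A)\ge1-p^{-a}$.*

*Proof.* By Gaussian concentration and a union bound, with probability $1-o(1)$ all these sets satisfy

$$\Big\|\sum_{j\in A}\mathbf x_j\Big\|\le\sqrt{|A|}\big(\sqrt n+2\sqrt{|A|L}\big)\le2\sqrt{\theta nV}.$$

The last step uses (4). Then $\|\mathbf m\|\le(1+\delta/64)\sqrt{nV}$, which proves the first claim.

For the second, note that $v\ge3V/4$ and $v-1\ge V/4$. The first two terms of (7) sum to at most

$$nI+6\theta L+(\delta/9+2\theta)L\le nI+\delta L/4.$$

Under $\mu_A$ the vector $\xi$ is standard Gaussian. The last term of (7) is then Gaussian with variance at most $4L$, and $\Pr(n-\|\xi\|^2\ge u)\le e^{-u^2/(4n)}$. So each of the last two terms exceeds $\delta L/8$ with probability at most $p^{-\delta^2/512}$. Also $\Pr(\|\xi\|^2>2n)\le e^{-n/8}\le p^{-\delta/4}$. ∎

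Give each column $j$ two independent *marks*, which the selector does not see: $\iota_j$ uniform in $[s]$, and $u_j$ uniform in $[0,1]$. For admissible $A$ and $i\in[s]$, define the set of *decoys*

$$D(i,A)=\{j\notin A:\ \iota_j=i,\ \mathbf x_j\in G_A,\ u_j\le\ell_A(\mathbf x_j)/B\}.$$

For other $A$, let $D(i,A)=\emptyset$.

Condition on the columns of an admissible $A$. Each other column is then independently a decoy with probability $\pi\mu_A(G_A)$. Given that it is one, its law is $\bar\mu_A=\mu_A(\,\cdot\mid G_A)$. We call a set $U$ of decoys balanced if the empirical distribution of $(\xi_A(\mathbf x_j))_{j\in U}$ is balanced.

**Windows and signatures.** Divide the $Rp$ steps into consecutive *windows* $1,\dots,N$, each with at most $2Rp/N$ steps. Add a window $0$ that loads the columns of the output list.

The *trace* $\mathbf z=(z_0,\dots,z_N)$ consists of the initial state and the states at the ends of the windows. We can also run the windows from an arbitrary vector $\mathbf z$. Window $t\ge1$ then starts in state $z_{t-1}$, and window $0$ uses the list determined by $z_N$.

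The *signature* $\tau(j)$ is the set of windows that load column $j$. A column outside the output list is *light* if $|\tau(j)|\le r$, and *heavy* otherwise. There are at most $(N+1)^r\le\Delta$ light signatures. Let $\kappa_{\rm l}$ and $\kappa_{\rm h}$ be the fractions of light and heavy columns. Then

$$\kappa_{\rm h}\le R/r\le\theta\epsilon,\qquad\kappa_{\rm l}+\kappa_{\rm h}\ge1-M/p\ge1-\eta.\tag{8}$$

**Lemma 7.** *With probability $1-o(1)$, the following hold for all $D=D(i,A)$ with $i\in[s]$ and $|A|\le\theta s$.*

*(a) $|D|\le2p\pi$. A set of windows that loads $m$ distinct columns loads at most $\pi m+\eta p\pi$ members of $D$.*

*(b) $D$ has at least $(\kappa_{\rm l}-\eta)p\pi$ light members and at least $(\kappa_{\rm h}-\eta)p\pi$ heavy members.*

*(c) Let $Y\subset[p]$ be an interval with $|D\cap Y|\le K\Delta^3$, and let $\tau$ be a light signature. If $U=\{j\in D\cap Y:\tau(j)=\tau\}$ has at least $K/2$ members, then $U$ is balanced.*

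*Proof.* Fix $i$, $A$, a vector $\mathbf z$, a set $F$ of windows and an interval $Y$. Reveal the columns in $A$, and suppose that $A$ is admissible. Run the windows in $F$ from $\mathbf z$, revealing each column that they load. Let $O_F$ be the set of columns that they do not load. Each query depends only on revealed values. So the columns in $O_F\setminus A$, with their marks, are still independent and have their original law.

Put $W=M\Delta^2$. By Bernstein's inequality, Lemma 6 and (5), except with probability $2e^{-W}$,

$$\big|\,|D\cap O_F|-\pi|O_F|\,\big|\le\sqrt{3p\pi W}+p^{-a}p\pi+s\pi\le2p^{-a}p\pi.\tag{9}$$

Next condition on the set $D\cap O_F$, whose columns are then independent with law $\bar\mu_A$. Let $\Psi_j=(\Phi,\Phi\otimes\Phi)(\xi_A(\mathbf x_j))$, and let $\bar\Psi$ be its mean under $\bar\mu_A$. By (6), $\|\Psi_j\|\le2p^{\delta/16}$. The bounded differences inequality gives, except with probability $e^{-W}$,

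$$\Big\|\sum_{j\in D\cap O_F\cap Y}(\Psi_j-\bar\Psi)\Big\|\le6p^{\delta/16}\sqrt{W\,|D\cap Y|}.\tag{10}$$

The logarithm of the number of choices of $(i,A,\mathbf z,F,Y)$ is $O(sL+MN)=O(M\Delta)=o(W)$. Together with Lemma 6, this shows that (9) and (10) hold for all choices with probability $1-o(1)$. In particular they hold for the actual trace.

Part (a) follows from (9) for $F$ and for the empty set. For the other parts, use

$$\mathbf 1\{\tau(j)=\tau\}=\sum_{\tau'\subseteq\tau}(-1)^{|\tau\setminus\tau'|}\,\mathbf 1\{j\in O_{\{0,\dots,N\}\setminus\tau'}\}.\tag{11}$$

For light $\tau$, the sum has at most $2^r\le\Delta$ terms. So the number of light decoys is within $2\Delta^2p^{-a}p\pi$ of $\kappa_{\rm l}p\pi$. The heavy decoys are the remaining members of $D\cap O_{\{0\}}$. This proves (b).

For (c), (10) and (11) give

$$\Big\|\frac1{|U|}\sum_{j\in U}\Psi_j-\bar\Psi\Big\|\le12\,\Delta^{7/2}p^{\delta/16}\sqrt{M/K}\le\eta/2.$$

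A test polynomial $\phi$ and its square are both linear functionals of $(\Phi,\Phi\otimes\Phi)$ of norm at most one. By Lemma 6 and Cauchy–Schwarz, under $\bar\mu_A$ the mean of $\phi(\xi_A)$ is at most $2p^{-a/2}$ in absolute value. Its second moment is at most $\rho^2+2p^{-a}$. Hence $U$ is balanced. ∎

**Regular tuples.** Consider $J=(J_1,\dots,J_s)\in[p]^s$. Let $H$ be the set of $i$ for which $J_i$ is heavy, and let $A=\{J_l:l\in H\}$. Put

$$A_i=\{J_l:l\in H,\ l<i\}\quad\text{for }i\in H,\qquad A_i=A\quad\text{for }i\notin H.$$

For $i\notin H$, let $F_i$ be the union of the signatures $\tau(J_l)$ over $l\notin H$, $l\ne i$. Group the members $j$ of $D(i,A)$ by the value of $\tau(j)\setminus F_i$. Cut each group, in increasing order of index, into *chunks* of $K$ members and a remainder of fewer than $K$. A chunk is *short* if the interval that it spans contains at most $K\Delta^3$ members of $D(i,A)$.

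The tuple $J$ is *regular* if the following hold.

1. $|H|\le\theta s$, and $J_i$ is light for every $i\notin H$.
2. $J_i\in D(i,A_i)$ for every $i$.
3. For every $i\notin H$, the index $J_i$ lies in a short chunk $C_i$. The set $U_i=\{j\in C_i:\tau(j)\cap F_i=\emptyset\}$ contains $J_i$, has at least $K/2$ members, and is balanced.

The entries of a regular tuple are distinct, because their marks $\iota$ differ. None of them is in the output list. The signatures of its light entries are pairwise disjoint.

**Lemma 8.** *On the event of Lemma 7, there are at least $(1-16\epsilon)(p\pi)^s$ regular tuples.*

*Proof.* Fix $H$ with $|H|\le\theta s$. Choose heavy decoys $J_i$ for $i\in H$ in increasing order of $i$, and then light decoys for the other indices. Put $x=(\kappa_{\rm h}-\eta)_+$ and $x'=\kappa_{\rm l}-\eta\ge1/2$. By Lemma 7(b), the number of tuples satisfying conditions 1 and 2, divided by $(p\pi)^s$, is at least

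$$\sum_{|H|\le\theta s}x^{|H|}x'^{\,s-|H|}\ge(1-3\eta)^s-\Pr\big(\mathrm{Bin}(s,x)>\theta s\big)\ge1-2\epsilon.$$

Here we used (8) and Markov's inequality.

Now fix $i\notin H$ and all entries other than $J_i$. This fixes $F_i$, which has at most $sr$ windows, and it fixes the chunks. By Lemma 7(a), the windows in $F_i$ load at most $(2\epsilon/s+\eta)p\pi$ members of $D(i,A)$. We discard the light decoys of the following kinds.

- Those loaded by $F_i$, or lying in a chunk more than half of which is loaded by $F_i$. There are at most $3(2\epsilon/s+\eta)p\pi$ of these.
- Among the others, those in a remainder. They belong to at most $\Delta$ groups, so there are at most $\Delta K$.
- Among the others, those in a chunk that is not short. Chunks of one group span disjoint intervals, so there are at most $\Delta\cdot K\cdot2p\pi/(K\Delta^3)=2p\pi/\Delta^2$.

By (5), the total is at most $(7\epsilon/s)p\pi$. For any other choice of $J_i$, the set $U_i$ consists of all decoys with signature $\tau(J_i)$ in the interval spanned by $C_i$. It is therefore balanced by Lemma 7(c).

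There are at least $p\pi/2$ light decoys. So, given the heavy entries, condition 3 fails at $i$ for at most a fraction $14\epsilon/s$ of the tuples. Summing over $i$ proves the lemma. ∎

For a regular tuple, define its weight

$$g(J)=g_{s-|H|}\big((\xi_A(\mathbf x_{J_i}))_{i\notin H}\big).$$

**Lemma 9.**

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{J\ \mathrm{regular}}g(J)\Big]\ge(1-\epsilon)\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{J\ \mathrm{regular}\}\big]-1.$$

*Proof.* Fix $H$ with $|H|\le\theta s$, and fix the entries $(J_i)_{i\in H}$, which form a set $A$. Condition on the columns and marks in $A$, and on the sets $D_i=D(i,A)$ for $i\notin H$. This decides whether $A$ is admissible and whether condition 2 holds for $i\in H$. Assume that both hold, since otherwise there is nothing to count. The remaining columns are independent, and those in the disjoint sets $D_i$ have law $\bar\mu_A$.

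The *record* of a regular tuple with these heavy entries consists of:

- the trace $\mathbf z$ and the signatures $\tau_i=\tau(J_i)$ for all $i\in[s]$;
- the chunks $C_i$ for $i\notin H$;
- for each $j\in C_i$, the first window of $F_i$ that loads $j$, or the fact that none does.

The record determines the sets $F_i$ and $U_i$, and whether $\mathcal E$ occurs. A short chunk can be chosen in at most $p(e\Delta^3)^K$ ways. So the number of possible records is at most

$$2^{(M+s)(N+1)}\big(p\,(e\Delta^3)^K(N+1)^K\big)^s\le\Delta^{5sK}.\tag{12}$$

Fix a possible record. Let $\mathcal R$ be the set of matrices for which the following hold when the windows are run from $\mathbf z$.

(i) Each window $t\ge1$ ends in state $z_t$.

(ii) The signatures of the heavy entries, and the first windows listed in the record, are as recorded.

(iii) For each $i\notin H$, $C_i$ is a chunk of the group $\{j\in D_i:\tau(j)\setminus F_i=\tau_i\}$.

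(iv) Each $U_i$ is balanced.

If $X\in\mathcal R$, every member of $U_i$ has signature $\tau_i$. The regular tuples with this record are then exactly those with $J_i\in U_i$ for all $i\notin H$. If $X\notin\mathcal R$, there are none.

Now fix all columns outside $\bigcup_iU_i$. We claim that the resulting section of $\mathcal R$ is a product $\prod_{i\notin H}\mathcal R_i$, where $\mathcal R_i$ is a set of values for the columns in $U_i$.

To see this, take a matrix $X^{(i)}$ in the section for each $i\notin H$, and let $X'$ agree with $X^{(i)}$ on $U_i$. The sets $\tau_i$, $i\notin H$, are disjoint. On $X^{(i)}$, a window in $\tau_i$ loads no column of any other $U_l$, so it behaves identically on $X'$. A window in none of these sets loads no column of $\bigcup_lU_l$, so it behaves identically on all these matrices.

Conditions (i) and (ii) are conjunctions of conditions on single windows. Condition (iii) for $i$ involves only windows outside $F_i$, and these behave on $X'$ as on $X^{(i)}$. Condition (iv) for $i$ involves only the columns in $U_i$. Hence $X'\in\mathcal R$, which proves the claim.

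Let $P_i$ be the measure of $\mathcal R_i$ under $\bar\mu_A^{\otimes U_i}$. Call the section *thin* if $\prod_iP_i<\Delta^{-6sK}$. Sum over $H$, over the heavy entries and over the records. By (12), the expected number of regular tuples that arise from thin sections is at most $(2p)^s\Delta^{-sK}\le1$.

Consider a section that is not thin. Condition on it, and choose each $J_i$ uniformly from $U_i$. The vectors $\xi_A(\mathbf x_{J_i})$, $i\notin H$, are then independent. Let $f_i$ be their densities with respect to $\gamma$. By (iv), each of their laws is a mixture of balanced measures.

The joint density of the standardized columns in $U_i$ is at most $P_i^{-1}2^{|U_i|}$, by Lemma 6. Relative entropy is superadditive with respect to a product measure, and it is convex. Hence $\operatorname{Ent}f_i\le|U_i|^{-1}\log(1/P_i)+\log2$, and

$$\sum_{i\notin H}\operatorname{Ent}f_i\le\frac2K\cdot6sK\log\Delta+s\log2\le13s\log\Delta.$$

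Lemma 5 shows that the conditional mean of $g(J)$ is at least $1-\epsilon$. The indicator of $\mathcal E$ is constant on each section, and $g\ge0$. Averaging over the conditioning and summing over the records and the heavy entries proves the lemma. ∎

**Proof of (3).** Under $\mathbb P$, list the relevant features in uniformly random order as $J$. Then $J$ is uniform among tuples with distinct entries and is independent of $\mathbf y$. Given $J$ and $\mathbf y$, let $\Lambda_J(X)$ be the density of $X$ with respect to $\gamma^{\otimes p}$. There are at most $p^s$ tuples, so

$$\mathbb P(\mathcal E,\ \hat S\cap S=\emptyset\mid\mathbf y,\omega)\ge p^{-s}\sum_J\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbf 1\{J_i\notin\hat S\text{ for all }i\}\,\Lambda_J(X)\big].\tag{13}$$

Take any $H$ with $|H|\le\theta s$, and expose the relevant columns indexed by $H$ in increasing order of $i$. Their successive conditional laws are $\mu_{A_i}$. After that, each remaining relevant column has law $\mu_A$, and any two of them have covariance $-\mathrm{Id}/(V-|H|)$. Therefore

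$$\Lambda_J(X)=g_{s-|H|}\big((\xi_A(\mathbf x_{J_i}))_{i\notin H}\big)\prod_{i=1}^s\ell_{A_i}(\mathbf x_{J_i}).$$

This identity holds for every such $H$. We may therefore use the set $H$ of heavy entries, which is determined by $X$ and $J$.

Given $X$, the probability over the marks that condition 2 holds is at most $\pi^s\prod_i\ell_{A_i}(\mathbf x_{J_i})$. Regular tuples avoid $\hat S$. So the right side of (13) is at least

$$(p\pi)^{-s}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{J\ \mathrm{regular}}g(J)\Big]\ge(1-\epsilon)(1-16\epsilon)\,\mathbb Q(\mathcal E\mid\mathbf y,\omega)-o(1),$$

by Lemmas 7, 8 and 9. Averaging over $\mathbf y$ and $\omega$ gives (3). ∎

### A.2 Proof of Theorem 2

Put $L=\log p$. The number of samples used by Algorithm 2 satisfies $\delta VL\le n\le5VL$.

For a relevant feature, apply (7) with $A=\emptyset$. Under $\mathbb P$, the vectors $\mathbf y/\sqrt V$ and $\xi$ are independent and standard Gaussian. By the lower tail bound for the chi-squared distribution, each of the two middle terms of (7) is below $-\delta L/6$ with probability at most $p^{-\delta^2/90}$.

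Except with probability $p^{-\delta/4}$, we have $\|\mathbf y\|^2\le2nV$. The last term of (7) is then conditionally Gaussian with variance at most $10L$. It is below $-\delta L/6$ with probability at most $p^{-\delta^2/720}$. Hence all relevant features pass the test, except with probability $4sp^{-\delta^2/720}=o(1)$.

For an irrelevant feature, $\ell(\mathbf x_j)$ has mean one. It therefore passes with probability at most $Mp^{-1-\delta/2}$. By Markov's inequality, more than $Mp^{-\delta/4}$ irrelevant features pass with probability at most $p^{-\delta/4}$. Since $M\ge3s\log_2p$, a list of $s+Mp^{-\delta/4}$ indices fits in $M$ bits for large $p$. ∎
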